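# A Short Proof of the Finite Candidate Theorem for Minimizing an Extended GCV Criterion in a Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with choosing the ridge parameters of a generalized ridge regression by the extended GCV (EGCV) criterion with exponent $\alpha>2$. Assuming that the response has a nonzero component along every principal direction of the design, Ohishi, Yanagihara and Fujikoshi (2017) showed that a global minimizer is found in a finite list of closed-form candidates. Their proof reduces the problem to one variable and then follows the derivative of a piecewise function over all of its pieces. We prove the same theorem, under the same assumptions, without solving this one-variable problem. Global minimality is written as a single inequality. A tangent line turns the inequality into a sum of squares, which gives the form of the minimizer and its quadratic equation, and one second derivative selects the root. Their companion theorem on the generalized information criterion follows from the same argument.

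Key words: Convexity, Fractional programming, Generalized cross-validation criterion, Generalized ridge regression, Model selection criterion, Optimization of ridge parameters.

## 1. Introduction

Consider the linear regression model

$$\boldsymbol y=\mu\mathbf 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon .$$

Here $\boldsymbol y$ contains $n$ responses, $\mathbf 1_n$ is the vector of ones, $\mu$ and $\boldsymbol\beta$ are unknown, and $\boldsymbol\varepsilon$ is the error. The $n\times k$ matrix $\boldsymbol X$ has centered columns and rank $m\ge1$, so that $m\le n-1$. We allow $k>n$.

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) shrinks each principal direction by its own ridge parameter, and these parameters are often chosen by minimizing a model selection criterion. Closed-form minimizers are known for criteria of $C_p$ type (see Lawless, 1981; Walker & Page, 2001; Nagai *et al.*, 2012) and for the generalized cross-validation (GCV) criterion of Craven and Wahba (1979) (see Yanagihara, 2018).

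Ohishi *et al.* (2017) introduced the extended GCV (EGCV), whose denominator has an exponent $\alpha>2$. Their main result (their Theorem 3) locates a global minimizer of the EGCV in an explicit finite set. Their Theorem 2 does the same for the generalized information criterion (GIC; Nishii, 1984). The proof has the following steps:

- Steps of the existing proof.
  - (1) First-order conditions confine the minimizer to a curve indexed by a threshold $h$.
  - (2) The criterion along the curve is shown to be a continuous piecewise function, and each piece is differentiated.
  - (3) The rescaled derivatives are shown to agree at the knots.
  - (4) The behavior as $h\to0$ and the sign at the last knot are examined separately.
  - (5) The sign changes of the resulting piecewise quadratic function are classified.

The journal version of that report is Ohishi *et al.* (2020), and Ohishi (2021) extended the algorithm to multivariate responses. Our comparison is with the text of the 2017 report. We have not checked the two later papers line by line, but we know of no shorter earlier argument.

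In this paper, we show that no second minimization over $h$ is needed. Let $r$ be the residual sum of squares, $\ell$ the residual degrees of freedom, and $\lambda$ the minimum of $r/\ell^\alpha$. Once the minimum is known to be positive and attained, everything follows from the inequality $r\ge\lambda\ell^\alpha$:

- Steps of the present proof.
  - (1) Replace $\lambda\ell^\alpha$ by its tangent line and complete the square. This gives the minimizer together with its threshold $h=\alpha r/(2\ell)$. That formula is already the quadratic equation of the theorem, and under complete shrinkage it is already the condition for the last candidate.
  - (2) Take one second derivative of the same inequality along a line segment. This excludes the larger root.

In particular, no knot is crossed and no sign change has to be classified.

Several ingredients are borrowed. The representation (2.1) below is due to Yanagihara (2018). The coordinates $\boldsymbol\delta$ are those of Ohishi *et al.* (2017), and our threshold is the quantity $\tau(\boldsymbol\delta^\star)$ of their Appendix A.1, where it is used only to obtain the curve. Converting the minimum of a ratio into that of a difference is the classical device of Jagannathan (1966) and Dinkelbach (1967). Tangent-line bounds are standard in majorization methods (see e.g., Hunter & Lange, 2004), and the sum of squares that we reach is the known $C_p$-type problem. Our contribution is to read the whole candidate set from these ingredients at a single point.

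The remaining sections are arranged as follows. Section 2 fixes the notation and states the only lemma. Sections 3 and 4 state the theorems for the GIC and the EGCV, and Section 5 gives a small example. The proofs are in the Appendix, where the main theorem uses only A.1 and A.3.

## 2. Preliminaries

Let $d_1,\dots,d_m$ be the positive eigenvalues of $\boldsymbol X'\boldsymbol X$, and let the columns of the $k\times m$ matrix $\boldsymbol Q_1$ be corresponding orthonormal eigenvectors. For ridge parameters $\boldsymbol\theta\in[0,\infty]^m$, the GRR estimator is

$$\hat{\boldsymbol\beta}_{\boldsymbol\theta}=\boldsymbol Q_1\,\mathrm{diag}\left(\frac1{d_1+\theta_1},\dots,\frac1{d_m+\theta_m}\right)\boldsymbol Q_1'\boldsymbol X'\boldsymbol y ,$$

where $1/\infty=0$. Put $\delta_j=\theta_j/(d_j+\theta_j)$, with $\delta_j=1$ when $\theta_j=\infty$. This is a bijection between $\boldsymbol\theta\in[0,\infty]^m$ and $\boldsymbol\delta\in[0,1]^m$.

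The columns of $\boldsymbol P=\boldsymbol X\boldsymbol Q_1\mathrm{diag}(d_1,\dots,d_m)^{-1/2}$ are orthonormal and orthogonal to $\mathbf 1_n$. Let $\boldsymbol z=(z_1,\dots,z_m)'=\boldsymbol P'\boldsymbol y$. As in Ohishi *et al.* (2017), we assume throughout that every $z_j$ is nonzero.

Write $\boldsymbol J_n=\mathbf 1_n\mathbf 1_n'/n$ and $\boldsymbol\Delta=\mathrm{diag}(\delta_1,\dots,\delta_m)$. With $\mu$ estimated by the sample mean, the hat matrix is $\boldsymbol H=\boldsymbol J_n+\boldsymbol P(\boldsymbol I_m-\boldsymbol\Delta)\boldsymbol P'$. Both criteria are functions of

$$\hat\sigma^2(\boldsymbol\theta)=\frac1n\|\boldsymbol y-\boldsymbol H\boldsymbol y\|^2,\qquad \mathrm{df}(\boldsymbol\theta)=\mathrm{tr}(\boldsymbol H).$$

Let $\hat\sigma_0^2$ and $\hat\sigma_\infty^2$ be the values of $\hat\sigma^2$ at $\boldsymbol\delta=\mathbf 0_m$ and $\boldsymbol\delta=\mathbf 1_m$, and let $b=1-(m+1)/n\ge0$. The residual vector is the orthogonal sum of $(\boldsymbol I_n-\boldsymbol J_n-\boldsymbol P\boldsymbol P')\boldsymbol y$ and $\boldsymbol P\boldsymbol\Delta\boldsymbol z$. Hence the residual sum of squares and the residual degrees of freedom are

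$$r(\boldsymbol\delta)=n\hat\sigma^2(\boldsymbol\theta)=n\hat\sigma_0^2+\sum_{j=1}^m z_j^2\delta_j^2,\qquad
\ell(\boldsymbol\delta)=n-\mathrm{df}(\boldsymbol\theta)=nb+\sum_{j=1}^m\delta_j. \tag{2.1}$$

In particular, $r(\mathbf 1_m)=n\hat\sigma_\infty^2$ and $\ell(\mathbf 1_m)=n-1$.

For $h\ge0$, define $\hat{\boldsymbol\delta}(h)$ and the corresponding ridge parameters $\hat{\boldsymbol\theta}(h)$ by

$$\hat\delta_j(h)=\min\left\{1,\frac h{z_j^2}\right\},\qquad
\hat\theta_j(h)=\begin{cases}\dfrac{d_jh}{z_j^2-h}&(h<z_j^2)\\[2mm] \infty&(h\ge z_j^2)\end{cases}.$$

Arrange $z_1^2,\dots,z_m^2$ as $t_1\le\dots\le t_m$, and set $t_0=0$. For $a=0,\dots,m-1$, put

$$R_a=(t_a,t_{a+1}],\qquad A_a=n\hat\sigma_0^2+\sum_{j=1}^a t_j,\qquad B_a=nb+a,\qquad C_a=\sum_{j=a+1}^m\frac1{t_j}>0 .$$

The ranges $R_a$ partition $(0,t_m]$, and ties merely make some of them empty. In the notation of Ohishi *et al.* (2017), $A_a=n\hat\sigma_0^2+c_{1,a}$ and $C_a=c_{2,a}$.

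The following lemma describes a point at which $r$ touches a convex function of $\ell$ from above (it is proved in Appendix A.1):

**Lemma 1.** *Let $w$ be convex and twice continuously differentiable on $[0,\infty)$. Suppose that*

$$r(\boldsymbol\delta)\ge w(\ell(\boldsymbol\delta))\quad\text{for all }\boldsymbol\delta\in[0,1]^m, \tag{2.2}$$

*with equality at $\boldsymbol\delta^\star$. Write $r^\star=r(\boldsymbol\delta^\star)$, $\ell^\star=\ell(\boldsymbol\delta^\star)$ and $h=w'(\ell^\star)/2$, and suppose that $h>0$. Then:*

(P1) $\boldsymbol\delta^\star=\hat{\boldsymbol\delta}(h)$.

(P2) *If $h\in R_a$, then $r^\star=A_a+C_ah^2$, $\ \ell^\star=B_a+C_ah$ and $C_aw''(\ell^\star)\le2$.*

## 3. Solution to the Minimization Problem of the GIC

For $\alpha>0$, the GIC in exponential form is

$$\mathrm{GIC}(\boldsymbol\theta)=\hat\sigma^2(\boldsymbol\theta)\exp\{\alpha\,\mathrm{df}(\boldsymbol\theta)/n\}.$$

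The next statement is Theorem 2 of Ohishi *et al.* (2017) (it is proved in Appendix A.2):

**Theorem 1.** *Let $\alpha>0$ and let all $z_j$ be nonzero. Let $\mathcal S_{\rm GIC}$ consist of those numbers*

$$\xi_{{\rm GIC},a}=\frac{n-\sqrt{n^2-\alpha^2C_aA_a}}{\alpha C_a}\qquad(a=0,\dots,m-1)$$

*that are real and lie in their own range $R_a$, together with $t_m$ if $\hat\sigma_\infty^2>2t_m/\alpha$.*

(i) *If $\hat\sigma_0^2=0$, then $\hat{\boldsymbol\theta}(0)$ is a global minimizer of the GIC.*

(ii) *If $\hat\sigma_0^2\ne0$, then $\mathcal S_{\rm GIC}$ is nonempty, and $\hat{\boldsymbol\theta}(\hat h_{\rm GIC})$ is a global minimizer of the GIC for any*

$$\hat h_{\rm GIC}\in\arg\min_{h\in\mathcal S_{\rm GIC}}\mathrm{GIC}(\hat{\boldsymbol\theta}(h)).$$

## 4. Solution to the Minimization Problem of the EGCV

For $\alpha>2$, the EGCV is defined on the set of $\boldsymbol\theta$ with $\mathrm{df}(\boldsymbol\theta)<n$ by

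$$\mathrm{EGCV}(\boldsymbol\theta)=\frac{\hat\sigma^2(\boldsymbol\theta)}{\{1-\mathrm{df}(\boldsymbol\theta)/n\}^\alpha}=n^{\alpha-1}\frac{r(\boldsymbol\delta)}{\ell(\boldsymbol\delta)^\alpha}. \tag{4.1}$$

We now state the main theorem, Theorem 3 of Ohishi *et al.* (2017) (it is proved in Appendix A.3):

**Theorem 2.** *Let $\alpha>2$ and let all $z_j$ be nonzero. Let $\mathcal S_{\rm EGCV}$ consist of those numbers*

$$\xi_{{\rm EGCV},a}=\frac{B_a-\sqrt{B_a^2-\alpha(\alpha-2)C_aA_a}}{(\alpha-2)C_a}\qquad(a=0,\dots,m-1)$$

*that are real and lie in their own range $R_a$, together with $t_m$ if $\hat\sigma_\infty^2>2(1-n^{-1})t_m/\alpha$.*

(i) *If $\hat\sigma_0^2=0$ and $b\ne0$, then $\hat{\boldsymbol\theta}(0)$ is a global minimizer of the EGCV.*

(ii) *If $\hat\sigma_0^2\ne0$ or $b=0$, then $\mathcal S_{\rm EGCV}$ is nonempty, and $\hat{\boldsymbol\theta}(\hat h_{\rm EGCV})$ is a global minimizer of the EGCV for any*

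$$\hat h_{\rm EGCV}\in\arg\min_{h\in\mathcal S_{\rm EGCV}}\mathrm{EGCV}(\hat{\boldsymbol\theta}(h)).$$

Part (ii) includes the high-dimensional case $m=n-1$. It justifies the algorithm of Ohishi *et al.* (2017), which evaluates the criterion at these at most $m+1$ candidates and keeps the best one.

## 5. Numerical Example

The following example shows the role of each part of the argument and is not used in the proofs. Take $n=4$, $m=1$, $z_1^2=8$, $n\hat\sigma_0^2=1$ and $\alpha=6$. Then $A_0=1$, $B_0=2$, $C_0=1/8$ and $R_0=(0,8]$.

On $R_0$, the relation $h=\alpha r/(2\ell)$ reads $h^2-8h+12=0$, and both roots $2$ and $6$ lie in $R_0$. The inequality in (P2) becomes $h\le4$ (see (A.2)), so it excludes $6$. At $\delta_1=1$, we have $\alpha r/(2\ell)=9>t_1$, so complete shrinkage is also a candidate. Thus $\mathcal S_{\rm EGCV}=\{2,8\}$. The EGCV values at these points are about $11.84$ and $12.64$, and $\hat h_{\rm EGCV}=2$.

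## Appendix

### A.1. Proof of Lemma 1

A convex function lies above its tangent line, so (2.2) gives $r(\boldsymbol\delta)\ge r^\star+2h\{\ell(\boldsymbol\delta)-\ell^\star\}$. In other words, $\boldsymbol\delta^\star$ minimizes

$$r(\boldsymbol\delta)-2h\,\ell(\boldsymbol\delta)=\sum_{j=1}^m z_j^2\left(\delta_j-\frac h{z_j^2}\right)^2+\text{constant}$$

over $[0,1]^m$. Hence $\delta_j^\star$ is the point of $[0,1]$ nearest to $h/z_j^2$, which is (P1).

Now let $h\in R_a$, so that exactly $a$ indices satisfy $z_j^2<h$. For $0\le x\le h$, set $\delta_j=1$ at those indices and $\delta_j=x/z_j^2$ at the others. This point lies in $[0,1]^m$ and equals $\boldsymbol\delta^\star$ when $x=h$. By (2.1), it has $r=A_a+C_ax^2$ and $\ell=B_a+C_ax$, which gives the two equalities in (P2). By (2.2),

$$g(x)=A_a+C_ax^2-w(B_a+C_ax)\ge0\qquad(0\le x\le h).$$

Since $g(h)=0$ and $g'(h)=C_a\{2h-w'(\ell^\star)\}=0$, Taylor's formula forces $0\le g''(h)=C_a\{2-C_aw''(\ell^\star)\}$. This is the inequality in (P2). $\square$

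### A.2. Proof of Theorem 1

In case (i), the GIC is nonnegative and vanishes at $\hat{\boldsymbol\theta}(0)=\mathbf 0_m$.

In case (ii), the GIC is a positive multiple of $r/e^{\alpha\ell/n}$. This ratio is continuous and positive on $[0,1]^m$, so it attains a minimum $\lambda>0$ at some $\boldsymbol\delta^\star$. Lemma 1 with $w(\ell)=\lambda e^{\alpha\ell/n}$ gives $\boldsymbol\delta^\star=\hat{\boldsymbol\delta}(h)$, where

$$h=\frac{\alpha r^\star}{2n}>0,\qquad w''(\ell^\star)=\frac{2\alpha h}n .$$

If $h>t_m$, then $\boldsymbol\delta^\star=\mathbf 1_m=\hat{\boldsymbol\delta}(t_m)$ and $t_m<h=\alpha\hat\sigma_\infty^2/2$, so $t_m\in\mathcal S_{\rm GIC}$.

Otherwise $h\in R_a$ for some $a$, and (P2) gives $\alpha A_a=2nh-\alpha C_ah^2$ and $n-\alpha C_ah\ge0$. The equality yields $(n-\alpha C_ah)^2=n^2-\alpha^2C_aA_a$, and the inequality selects the nonnegative square root. Thus $h=\xi_{{\rm GIC},a}\in\mathcal S_{\rm GIC}$.

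In both cases some candidate attains the global minimum, and therefore every best candidate does. $\square$

### A.3. Proof of Theorem 2

In case (i), the EGCV is nonnegative, and it is defined and zero at $\hat{\boldsymbol\theta}(0)=\mathbf 0_m$.

In case (ii), by (4.1), we have to minimize $r/\ell^\alpha$ over the points of $[0,1]^m$ with $\ell>0$. If $b>0$, then $\hat\sigma_0^2>0$, so $r$ and $\ell$ are positive on the whole cube. If $b=0$, dividing $\boldsymbol\delta$ by $s=\max_j\delta_j$ multiplies the ratio by at most $s^{\alpha-2}\le1$. We may then restrict $\boldsymbol\delta$ to the compact set where $\max_j\delta_j=1$, on which $r$ and $\ell$ are again positive. In either case, the ratio attains a minimum $\lambda>0$ at some $\boldsymbol\delta^\star$.

The inequality $r\ge\lambda\ell^\alpha$ is trivial where $\ell=0$, so it holds on all of $[0,1]^m$. Lemma 1 with $w(\ell)=\lambda\ell^\alpha$ gives $\boldsymbol\delta^\star=\hat{\boldsymbol\delta}(h)$, where

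$$h=\frac{\alpha r^\star}{2\ell^\star}>0,\qquad w''(\ell^\star)=\frac{2(\alpha-1)h}{\ell^\star}. \tag{A.1}$$

If $h>t_m$, then $\boldsymbol\delta^\star=\mathbf 1_m=\hat{\boldsymbol\delta}(t_m)$ and $t_m<h=\alpha n\hat\sigma_\infty^2/\{2(n-1)\}$, so $t_m\in\mathcal S_{\rm EGCV}$.

Otherwise $h\in R_a$ for some $a$. Combining (P2) with (A.1) gives $\alpha(A_a+C_ah^2)=2h(B_a+C_ah)$ and $(\alpha-1)C_ah\le B_a+C_ah$, that is,

$$\alpha A_a=2B_ah-(\alpha-2)C_ah^2,\qquad B_a-(\alpha-2)C_ah\ge0. \tag{A.2}$$

The equality yields

$$\{B_a-(\alpha-2)C_ah\}^2=B_a^2-\alpha(\alpha-2)C_aA_a ,$$

and the inequality selects the nonnegative square root. Thus $h=\xi_{{\rm EGCV},a}\in\mathcal S_{\rm EGCV}$.

All candidates are positive, so each gives a point with $\ell>0$, where the EGCV is defined. One of them attains the global minimum, and therefore every best candidate does. $\square$
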